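\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\sech}{sech}
\newcommand{\Htwo}{\mathcal{H}_2}
\newcommand{\kf}[1]{\|#1\|_{(k)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bf Model Reduction of Dissipative Semistable Distributed Parameter Systems without Commutativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ziemann and Zhou expressed the squared $\Htwo$-error of a reduced semistable system as a trace of the semistability Gramian, provided that the reduction commutes with the dynamics. We determine how much of this formula survives without commutativity. Consider an exponentially semistable system with bounded input and output operators, whose generator is dissipative with numerical range in a sector of half-angle $\theta\le\pi/2$. We show that a single semistable model with $r$ transient states attains the value of the trace formula for every projection of that order, up to the factor $\min\{r+1,10^4/\cos\theta\}$. This holds for the full state and, simultaneously for all $k$, in the worst case over normalized outputs of dimension $k$. For self-adjoint generators the loss is thus bounded by an absolute constant. The factor is optimal up to an absolute constant for all $r$ and $\theta$, and exactly optimal for $\theta=\pi/2$. Without dissipativity no finite factor exists, but the optimal error still obeys an exact variational trace formula.
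\end{abstract}

\section{Introduction}

This paper concerns a priori $\Htwo$-error estimates for reduced models of semistable distributed parameter systems. Trajectories of such a system settle at an equilibrium selected by the initial state, as happens for heat flow in an insulated body or for consensus in a network. Ziemann and Zhou \cite{ZZ} computed the reduction error exactly from a Gramian, for reductions that commute with the generator. That requirement ties the reduced model to invariant subspaces, which may be badly aligned with the inputs, and they proposed its removal as a problem for further work. Their trace expression makes sense for any projection, and it can be far smaller for a non-commuting one. We ask whether a reduced system of the same order can attain this smaller value.

In finite dimensions, Gramians of semistable systems were developed in \cite{CKS,CS}. Galerkin projection onto the dominant eigenspace of the Gramian is analyzed in \cite{RP}, where the error is related to the neglected eigenvalues through quantities that depend on the system. Pseudo-optimal reduction \cite{WP} gives the best model once poles and input directions have been chosen, and the optimal error is characterized by rank-constrained matrix inequalities in \cite{Gri}. In infinite dimensions there are $\mathcal H_\infty$-bounds for balanced truncation \cite{GO} and, recently, necessary conditions for $\Htwo$-optimality \cite{TBG}. We know of no earlier result that bounds the error at order $r$ by the Gramian eigenvalues beyond the $r$th with a constant independent of both $r$ and the system, even for symmetric matrices.

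Our contribution is such a bound for self-adjoint generators, its extension to dissipative generators with a constant that depends only on the angle of the numerical range when this is below $\pi/2$, and matching lower bounds. Two ideas are borrowed. The first is the Treil--Volberg form \cite{TV} of the Adamjan--Arov--Krein theorem \cite{AAK}, from which the variational formula and the factor $r+1$ follow rather quickly. The second is to cut the spectrum of one of two almost commuting operators into intervals, as in \cite{Gle,FK}. The main work is to eliminate the dependence on $r$ without adding states. We do so by showing that the Gramian almost commutes with the logarithm of the generator.

\section{Problem Setting}

Let $X,U,Y$ be separable complex Hilbert spaces and consider
\begin{equation}
\dot x=Ax+Bu,\qquad y=Cx,\tag{$\Sigma$}
\end{equation}
where $A$ generates a $C_0$-semigroup $S(t)$ on $X$ and $B,C$ are bounded. Throughout, $\Sigma$ is \emph{exponentially semistable}: there is a bounded $S_\infty$ such that $\|S(t)-S_\infty\|$ decays exponentially. Then $S_\infty$ is a projection onto $\ker A$ and $S(t)S_\infty=S_\infty S(t)=S_\infty$. The semistability Gramian of \cite{ZZ} is
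\[
P=\int_0^\infty (S(t)-S_\infty)BB^*(S(t)-S_\infty)^*\,dt .
\]

A \emph{reduced model of order $r$} consists of a Hurwitz matrix $A_r$ of size $n\le r$ and bounded maps $B_r:U\to\mathbb C^n$, $\sigma_r:\mathbb C^n\to X$. It defines the system
\begin{equation}
\dot v_0=S_\infty Bu,\qquad \dot v_1=A_rv_1+B_ru,\qquad \hat y=C(v_0+\sigma_rv_1)\tag{$\hat\Sigma$}
\end{equation}
on $\ker A\oplus\mathbb C^n$. So the equilibria are retained, as in \cite{ZZ}, and $r$ counts transient states. The \emph{error Gramian} of the model is
\[
E=\int_0^\infty e(t)e(t)^*\,dt,\qquad e(t)=(S(t)-S_\infty)B-\sigma_re^{tA_r}B_r .
\]
The impulse responses of $\Sigma$ and $\hat\Sigma$ differ by $Ce(t)$. By Tonelli's theorem,
\begin{equation}\label{eq:err}
\|\Sigma-\hat\Sigma\|_{\Htwo}^2=\int_0^\infty\tr\big(Ce(t)e(t)^*C^*\big)\,dt=\tr(CEC^*)\in[0,\infty].
\end{equation}

The reductions in \cite{ZZ} are given by bounded maps $\varpi:X\to V$ and $\sigma:V\to X$, with $\varpi$ surjective, $\hat A\varpi=\varpi A$, $\hat B=\varpi B$ and $\hat C=C\sigma$. Put $\Theta=\sigma\varpi$. If $\Theta=I$ on $\ker A$ and $(I-\Theta)S(t)$ is Hilbert--Schmidt, their main theorem reads
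\begin{equation}\label{eq:ZZ}
\|\Sigma-\hat\Sigma\|_{\Htwo}^2=\tr\big(C(I-\Theta)P(I-\Theta)^*C^*\big).
\end{equation}
We say that a bounded operator $\Theta$ on $X$ has \emph{order $r$} if $\rank\,(I-S_\infty)\Theta\le r$. This holds above when $\dim V=\dim\ker A+r<\infty$, but it involves no commutation with $A$. Theorem \ref{thm:main} compares one reduced model of order $r$ with the right side of \eqref{eq:ZZ} for all $\Theta$ of order $r$.

Such a comparison cannot hold for each $C$ separately. If $C$ has rank one and $\Pi$ is the orthogonal projection onto $\im C^*$, then $\Theta=S_\infty+\Pi(I-S_\infty)$ has order one and makes the trace vanish, however hard $\Sigma$ is to approximate. We therefore compare over the classes
\[
\mathcal O_k=\{C:X\to\ell^2:\ \|C\|\le1,\ \rank C\le k\},\qquad 1\le k\le\infty .
\]

For a bounded operator $M$, let $s_j(M)$ be its distance to the operators of rank less than $j$. The Ky Fan norms $\kf M=\sum_{j\le k}s_j(M)$ satisfy the triangle inequality and $\kf{M_1MM_2}\le\|M_1\|\kf M\|M_2\|$. For $N\ge0$ we also use the standard relations
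\begin{equation}\label{eq:kf}
\kf N=\sup_{C\in\mathcal O_k}\tr(CNC^*),\qquad \kf{N^{1/2}MN^{1/2}}\le\|M\|\kf N .
\end{equation}
With $r\ge0$ fixed, write
\[
\lambda_j=s_j(P),\qquad \eta_k=\sum_{j=r+1}^{r+k}\lambda_j .
\]
For compact $P$ the $\lambda_j$ are its eigenvalues, but we do not assume compactness. The orthogonal projection onto a closed subspace $Z$ is denoted by $\Pi_Z$.

\section{Semistability}

Our estimates depend on the generator only through the following quantity.

\begin{definition}
The system has \emph{angle} $\theta\in[0,\pi/2]$ if $-\ip{Ax}{x}$ lies in the closed sector $\{|\arg z|\le\theta\}\cup\{0\}$ for every $x\in D(A)$.
\end{definition}

Angle $\pi/2$ means that $A$ is dissipative, and angle $0$ that it is self-adjoint. If the system has an angle, $S(t)$ is contractive. Then $S_\infty$ is a contractive projection, hence orthogonal, and $X_s=(\ker A)^\perp$ reduces both $S(t)$ and $P$. We identify operators on $X_s$ with their extensions by zero.

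\emph{In the rest of this section and in Lemmas \ref{lem:comm} and \ref{lem:cut} we assume $\theta<\pi/2$ and work on $X_s$.} Let $L=-A|_{X_s}$, which is boundedly invertible.

By a theorem of Kato \cite{Kato,Haase}, the imaginary powers of an invertible maximal accretive operator form a $C_0$-group with norm at most $e^{\pi|\tau|/2}$ at time $\tau$. Applying this to $e^{\pm i(\pi/2-\theta)}L$ gives
\begin{equation}\label{eq:bip}
\|L^{i\tau}\|\le e^{\theta|\tau|},\qquad\tau\in\mathbb R .
\end{equation}
Let $i\Lambda$ generate this group. By \eqref{eq:bip}, $|\operatorname{Im}\ip{\Lambda x}{x}|\le\theta\|x\|^2$ on $D(\Lambda)$, so this form is represented by a bounded self-adjoint $K$. The operator $H=\Lambda-iK$ is symmetric, and $iH$ generates a group by bounded perturbation. That group is unitary, and we obtain
\[
\Lambda=H+iK,\qquad H=H^*,\qquad K=K^*,\quad\|K\|\le\theta .
\]

Let $\mathcal D$ be the set of bounded $M$ that preserve $D(H)$ and for which $[H,M]=HM-MH$ extends to a bounded operator. It is standard, see \cite[Section 3.2]{BR}, that $M\in\mathcal D$ if and only if the form $\ip{Mx}{Hy}-\ip{MHx}{y}$ is bounded on $D(H)$. Another equivalent condition is that $\tau\mapsto e^{i\tau H}Me^{-i\tau H}$ is Lipschitz in norm, and the Lipschitz constant is then $\|[H,M]\|$. The set $\mathcal D$ is closed under products and bounded inverses, with the usual commutator rules. For self-adjoint $M\in\mathcal D$ put
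\[
\partial M=i[H,M]-KM-MK,\qquad \nu_k(M)=\kf{[H,M]}+2\pi\kf M .
\]
For $x\in D(H)$ and $x_\tau=(L^{i\tau})^*x$ we have
\begin{equation}\label{eq:der}
\frac{d}{d\tau}\ip{Mx_\tau}{x_\tau}=\ip{(\partial M)x_\tau}{x_\tau}.
\end{equation}

For any semistable system, call a bounded $N\ge0$ \emph{excessive} if $S(t)NS(t)^*\le N$ for all $t\ge0$. The Gramian $P$ is an example. Averaging over imaginary powers produces many more.

\begin{lemma}\label{lem:avg}
For bounded $N_0\ge0$, the operator
\[
\mathcal A(N_0)=\int_{\mathbb R}L^{i\tau}N_0(L^{i\tau})^*\sech(\pi\tau)\,d\tau
\]
is excessive, and $\kf{\mathcal A(N_0)}\le 2\kf{N_0}/\cos\theta$. Moreover, $P$ is of this form.
\end{lemma}

\begin{proof}
The norm bound follows from \eqref{eq:kf}, \eqref{eq:bip} and
\[
\int_{\mathbb R}e^{2\theta|\tau|}\sech(\pi\tau)\,d\tau\le2\int_{\mathbb R}\frac{\cosh(2\theta\tau)}{\cosh(\pi\tau)}\,d\tau=\frac2{\cos\theta}.
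\]
For $x\in D(L^*)$, the semigroup formula for negative powers \cite{Haase} gives
\[
\int_0^\infty t^{-1/2+i\tau}S(t)^*(L^*)^{1/2}x\,dt=\Gamma(\tfrac12+i\tau)(L^{i\tau})^*x .
\]
Since $|\Gamma(\frac12+i\tau)|^2=\pi\sech(\pi\tau)$, Plancherel's theorem for the Mellin transform yields, for $N_0=WW^*$,
\[
\ip{\mathcal A(N_0)x}{x}=2\int_0^\infty\|W^*S(t)^*(L^*)^{1/2}x\|^2\,dt .
\]
Replacing $x$ by $S(s)^*x$ restricts the integral to $[s,\infty)$. By density, $\mathcal A(N_0)$ is excessive. The choice $W=2^{-1/2}L^{-1/2}(I-S_\infty)B$ gives $P$.
\end{proof}

It follows that an operator which nearly commutes with $H$ lies below an excessive operator of comparable size.

\begin{lemma}\label{lem:dom}
For each self-adjoint $M\in\mathcal D$ there is an excessive $N\ge M$ such that $\kf N\le2\nu_k(M)/\cos\theta$ for all $k$.
\end{lemma}

\begin{proof}
Let $N_0=|\pi M-\partial M|$. Since $2\|K\|\le\pi$, we have $\kf{N_0}\le\nu_k(M)$. For $x\in D(H)$, the function $e^{-\pi\tau}\ip{Mx_\tau}{x_\tau}$ tends to zero as $\tau\to\infty$, by \eqref{eq:bip}. Hence \eqref{eq:der} and the inequality $e^{-\pi\tau}\le\sech(\pi\tau)$ for $\tau\ge0$ give
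\[
\ip{Mx}{x}=\int_0^\infty e^{-\pi\tau}\ip{(\pi M-\partial M)x_\tau}{x_\tau}\,d\tau\le\ip{\mathcal A(N_0)x}{x}.
\]
Take $N=\mathcal A(N_0)$.
\end{proof}

\section{The Gramian}

The following operators will turn out to be upper bounds for error Gramians. The definition applies to every exponentially semistable system.

\begin{definition}
An \emph{$r$-majorant} is an excessive operator $N$ such that $\ip{Px}{x}\le\ip{Nx}{x}$ on some closed subspace of codimension at most $r$.
\end{definition}

We seek an $r$-majorant about as small as the tail of $P$. The first step is a commutator estimate that holds automatically and takes the place of the commutativity assumption.

\begin{lemma}\label{lem:comm}
We have $P\in\mathcal D$ and $-\pi P\le\partial P\le\pi P$. For every $\lambda>0$, the operator $J=(P-\lambda)(P+\lambda)^{-1}$ belongs to $\mathcal D$ and
\[
\|[H,J]\|\le\pi .
\]
\end{lemma}

\begin{proof}
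Write $P=\mathcal A(N_0)$. The function $\log\sech(\pi\tau)$ is $\pi$-Lipschitz, so a shift of the integration variable gives
\[
e^{-\pi|\tau|}P\le L^{i\tau}P(L^{i\tau})^*\le e^{\pi|\tau|}P .
\]
Differentiating at $\tau=0$ on $x\in D(H)$, we get
\[
\big|\,i\ip{Px}{Hx}-i\ip{PHx}{x}-\ip{(KP+PK)x}{x}\big|\le\pi\ip{Px}{x}.
\]
By polarization the commutator form is bounded. This proves the first assertion.

Let $G=\lambda(P+\lambda)^{-1}=(I-J)/2$, so that $PG/\lambda=(I+J)/2$. Then
\[
i[H,J]=\frac2\lambda\,G\,(\partial P+KP+PK)\,G=\frac2\lambda\,G(\partial P)G+K-JKJ .
\]
As $GPG/\lambda=(I-J^2)/4$ and $\|K\|\le\pi/2$, we conclude that
\[
\pm i[H,J]\le\frac\pi2(I-J^2)+\frac\pi2(I+J^2)=\pi I.\qedhere
\]
\end{proof}

We shall twice use the Fej\'er probability density
\begin{equation}\label{eq:fejer}
F_w(\tau)=\frac{1-\cos w\tau}{\pi w\tau^2},\qquad\int_{\mathbb R}e^{i\tau\xi}F_w(\tau)\,d\tau=\Big(1-\frac{|\xi|}{w}\Big)_+ .
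\end{equation}
Let $\varphi$ be the function with $\varphi=1$ on $(-\infty,0]$ and $\varphi'(\xi)=-12\,(1-12|\xi-\frac1{12}|)_+$. Thus $0\le\varphi\le1$, and $\varphi=0$ on $[\frac16,\infty)$. Write $P_{<s}=P\,\mathbf 1_{[0,s)}(P)$.

\begin{lemma}\label{lem:cut}
For $c\in\mathbb R$, the operator $g=\varphi(J-c)$ belongs to $\mathcal D$ and $\|[H,g]\|\le12\pi$. If $g$ vanishes on the spectral subspace $\{P\ge s\}$, then
\[
\nu_k(gPg)\le88\,\kf{P_{<s}} .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:fejer}, $\varphi'(\xi)=\int e^{i\omega\xi}\,d\mu(\omega)$ for a measure $\mu$ of total variation $12$. Hence $\varphi(\xi)=1+\int (e^{i\omega\xi}-1)(i\omega)^{-1}\,d\mu(\omega)$. Bounded self-adjoint operators satisfy $\|e^{i\omega J_1}-e^{i\omega J_2}\|\le|\omega|\,\|J_1-J_2\|$, and so
\[
\|\varphi(J_1)-\varphi(J_2)\|\le12\|J_1-J_2\| .
\]
Taking $J_1=J-c$ and $J_2=e^{i\tau H}J_1e^{-i\tau H}$ proves the first claim.

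By Lemma \ref{lem:comm}, $\partial P=P^{1/2}WP^{1/2}$ with $\|W\|\le\pi$. Therefore
\[
i[H,gPg]=i[H,g]Pg+gP\,i[H,g]+gP^{1/2}WP^{1/2}g+gKPg+gPKg .
\]
In each term $P$ may be replaced by $P_{<s}$. By \eqref{eq:kf}, the five terms contribute at most $12\pi$, $12\pi$, $\pi$, $\pi/2$ and $\pi/2$ times $\kf{P_{<s}}$. Adding $2\pi\kf{gPg}$ gives the constant $28\pi<88$.
\end{proof}

A smooth cutoff cannot separate $\lambda_r$ from $\lambda_{r+1}$ unless there is a gap between them. Cutting above $\lambda_{r+1}$ may include too many large eigenvalues, while cutting below it gives too large a codimension. The next proof shows that when the first difficulty occurs, there is enough room to repair the second.

\begin{theorem}\label{thm:maj}
If the system has angle $\theta<\pi/2$, there is an $r$-majorant $N$ such that
\[
\kf N\le\frac{10^4}{\cos\theta}\,\eta_k\qquad\text{for all }1\le k\le\infty .
\]
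\end{theorem}

\begin{proof}
Our choice of $N$ will not depend on $k$, so it suffices to consider finite $k$. Put $\lambda=\lambda_{r+1}$. If $\lambda=0$, take $N=0$. Otherwise let
\[
\delta=\#\{j>r:\lambda_j>\lambda/2\}\ge1 .
\]
If $\delta=\infty$, then $k\lambda\le2\eta_k$, and $N=\lambda I$ will do, since $S(t)$ is contractive and $\{P\le\lambda\}$ has codimension at most $r$.

Assume $\delta<\infty$. The spectrum of $P$ above $\lambda/2$ then consists of exactly $r+\delta$ eigenvalues, counted with multiplicity. With $m=\min\{k,\delta\}$ we have
\begin{equation}\label{eq:count}
\lambda m\le2\eta_k,\qquad\kf{P_{<\lambda}}\le\eta_k .
\end{equation}
By Lemma \ref{lem:dom}, it is enough to find a self-adjoint $M\in\mathcal D$ such that $\nu_k(M)\le5000\,\eta_k$ for all $k$, and $\ip{Px}{x}\le\ip{Mx}{x}$ on a closed subspace of $X_s$ of codimension at most $r$. Let $J=(P-\lambda)(P+\lambda)^{-1}$ and
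\[
\mathcal I=\{j:\lambda\le\lambda_j<7\lambda/5\}.
\]
These indices correspond to the eigenvalues of $J$ in $[0,\frac16)$.

\emph{Case 1: $|\mathcal I|\le2\delta$.} Take $g=\varphi(J)$ and $M=gPg$. Then $M=P$ on $\{P\le\lambda\}$, and $g=0$ on $\{P\ge7\lambda/5\}$. Lemma \ref{lem:cut} and \eqref{eq:count} give
\[
\nu_k(M)\le88\big(\eta_k+\tfrac75\lambda\cdot2m\big)\le88\cdot7\,\eta_k .
\]

\emph{Case 2: $|\mathcal I|>2\delta$.} Take $g=\varphi(J+\frac13)$ and $f=I-g$, and consider the spectral subspaces
\[
X_0=\{P\le\lambda/2\}=\{J\le-\tfrac13\},\qquad X_1=\{5\lambda/7<P<2\lambda\}=\{-\tfrac16<J<\tfrac13\}.
\]
Then $g=I$ on $X_0$ and $f=I$ on $X_1$. The space $X_0$ has codimension $r+\delta$, and $X_1$ is finite-dimensional. We recover the missing $\delta$ dimensions inside $X_1$.

Choose orthonormal eigenvectors $e_1,\dots,e_{2\delta}$ of $J$ with eigenvalues $\xi_j\in[0,\frac16)$. Each $\xi_j$ is at distance at least $\frac16$ from the complement of $(-\frac16,\frac13)$. By Lemma \ref{lem:comm},
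\begin{equation}\label{eq:leak}
\|(I-\Pi_{X_1})e^{i\tau H}e_j\|\le6\|(J-\xi_j)e^{i\tau H}e_j\|=6\|[J,e^{i\tau H}]e_j\|\le6\pi|\tau| .
\end{equation}
Let $w=192$. For $a\in[0,w)$ and $n\in\mathbb Z$, let $\chi_n$ be the spectral projection of $H$ for $[a+nw,a+(n+1)w)$, and put
\[
\Omega=\sum_n\chi_n\Pi_{X_1}\chi_n .
\]
If $a$ is uniformly distributed, two reals $\xi,\xi'$ lie in the same interval with probability $(1-|\xi-\xi'|/w)_+$. By the spectral theorem and \eqref{eq:fejer}, the mean of $\sum_n|\ip{\chi_nx}{y}|^2$ is therefore $\int|\ip{e^{i\tau H}x}{y}|^2F_w(\tau)\,d\tau$. Sum over an orthonormal basis of vectors $y$ in $X_1$ and use \eqref{eq:leak}. This shows that the mean of $\ip{\Omega e_j}{e_j}$ is
\[
\int_{\mathbb R}\|\Pi_{X_1}e^{i\tau H}e_j\|^2F_w(\tau)\,d\tau\ge1-\frac2{\pi w}\int_{\mathbb R}\min\{\tau^{-2},36\pi^2\}\,d\tau=1-\frac{48}w=\frac34 .
\]
Fix $a$ such that $\sum_j\ip{\Omega e_j}{e_j}\ge3\delta/2$.

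The operator $\Omega$ is nonnegative, has finite trace and commutes with every $\chi_n$. We may thus choose orthonormal eigenvectors $u_1,\dots,u_{2\delta}$ for its $2\delta$ largest eigenvalues, each in the range of a single $\chi_n$. Let $Z$ be their span. Ky Fan's maximum principle gives
\[
\sum_j\ip{\Pi_{X_1}u_j}{u_j}=\sum_j\ip{\Omega u_j}{u_j}\ge\frac{3\delta}2 .
\]
The compression of $\Pi_{X_1}$ to $Z$ has $2\delta$ eigenvalues in $[0,1]$, so at least $\delta$ of them are at least $\frac12$. Hence $\|\Pi_{X_1}z\|^2\ge\frac12\|z\|^2$ on a subspace $Z_0\subset Z$ of dimension $\delta$. The space $Z_1=\Pi_{X_1}Z_0$ also has dimension $\delta$. For $z\in Z_0$ and $z_1=\Pi_{X_1}z$ we have
\[
\|\Pi_Zz_1\|\,\|z\|\ge\ip{z_1}{z}=\|z_1\|^2\ge2^{-1/2}\|z_1\|\,\|z\|,
\]
so $\|\Pi_Zz_1\|^2\ge\frac12\|z_1\|^2$. Now define
\[
M=gPg+4\lambda\,f\,\Pi_Zf .
\]
The subspace $X_0\oplus Z_1$ has codimension $r$. For $x=x_0+z_1$ in it, $gx=x_0$ and $fx=z_1$. Consequently
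\[
\ip{Mx}{x}\ge\ip{Px_0}{x_0}+2\lambda\|z_1\|^2\ge\ip{Px}{x}.
\]

It remains to estimate $\nu_k(M)$. Let $\tilde H$ be obtained from $H$ by rounding to the midpoints of the intervals, so that $\|H-\tilde H\|\le96$. Each $u_j$ is an eigenvector of $\tilde H$. Hence $\Pi_Z\in\mathcal D$, and
\[
[H,\Pi_Z]=[H-\tilde H,\Pi_Z-\tfrac12I]
\]
has norm at most $96$ and rank at most $4\delta$. Also $\kf{\Pi_Z}\le2m$ and $\|[H,f]\|\le12\pi$. The Leibniz rule gives
\[
\nu_k(f\Pi_Zf)\le96\cdot4m+2\cdot12\pi\cdot2m+2\pi\cdot2m\le548\,m .
\]
Since $g=0$ on $\{P\ge\lambda\}$, Lemma \ref{lem:cut} and \eqref{eq:count} yield
\[
\nu_k(M)\le88\,\eta_k+4\cdot548\,\lambda m\le4472\,\eta_k.\qedhere
\]
\end{proof}

\section{Model Reduction and Error Estimates}

We now pass from majorants to reduced systems. No angle is assumed until Theorem \ref{thm:main}. Restricting a reduced model to the controllable subspace of $(A_r,B_r)$ does not change $E$, so we always take this pair to be controllable. The qualitative guarantees of \cite{ZZ} then persist.

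\begin{proposition}\label{prop:pres}
Every reduced model is exponentially semistable, with equilibrium space $\ker A\oplus\{0\}$. It is approximately controllable if $\Sigma$ is.
\end{proposition}

\begin{proof}
The first claim holds because $A_r$ is Hurwitz. If $(v_0,v_1)$ is orthogonal to all reachable states of $\hat\Sigma$, then $B^*S_\infty^*v_0+B_r^*e^{tA_r^*}v_1=0$ for all $t\ge0$. Letting $t\to\infty$ shows that both terms vanish, so $v_1=0$. Moreover, $B^*S(t)^*S_\infty^*v_0=B^*S_\infty^*v_0=0$ for all $t$. Approximate controllability of $\Sigma$ gives $S_\infty^*v_0=0$, and then $\|v_0\|^2=\ip{S_\infty v_0}{v_0}=0$.
\end{proof}

The existence of good models rests on the following published result.

\begin{theorem}[Treil and Volberg \cite{TV}]\label{thm:TV}
Let $T_1,T_2$ be bounded operators on Hilbert spaces $\mathcal K_1,\mathcal K_2$, with $\|T_1u\|\ge\|u\|$ for all $u$ and $\|T_2\|\le1$. If $\Psi:\mathcal K_1\to\mathcal K_2$ is bounded and $\Psi T_1=T_2\Psi$, then $s_{r+1}(\Psi)$ is the infimum of $\|\Psi|_{\mathcal M}\|$ over the closed $T_1$-invariant subspaces $\mathcal M$ of codimension at most $r$.
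\end{theorem}

It leads to an exact formula for the optimal error, valid for every output operator. This is an operator counterpart of the rank-constrained inequalities of \cite{Gri}. The models used in the proof are of the pseudo-optimal type studied in \cite{WP}.

\begin{theorem}\label{thm:exact}
Let $\Sigma$ be exponentially semistable. For every $r$-majorant $N$ there is a reduced model of order $r$ with $E\le N$ and $E\le P$. Conversely, every error Gramian of order $r$ dominates an $r$-majorant. Hence, for every bounded $C$,
\[
\inf_{\hat\Sigma\text{ of order }r}\|\Sigma-\hat\Sigma\|_{\Htwo}^2=\inf\{\tr(CNC^*):N\text{ is an }r\text{-majorant}\}.
\]
\end{theorem}

\begin{proof}
Let $V_t$ be the right shift on $L^2(0,\infty;U)$, and set
\[
\Phi u=\int_0^\infty(S(t)-S_\infty)Bu(t)\,dt,\qquad\Phi_ru=\int_0^\infty e^{tA_r}B_ru(t)\,dt .
\]
Then
\begin{equation}\label{eq:phi}
\Phi V_t=S(t)\Phi,\qquad P=\Phi\Phi^*,\qquad E=(\Phi-\sigma_r\Phi_r)(\Phi-\sigma_r\Phi_r)^* .
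\end{equation}

We start with the converse. Given a model, $\mathcal M=\ker\Phi_r$ is $V_t$-invariant and has codimension at most $r$. Put $N=\Phi\Pi_{\mathcal M}\Phi^*$. Then $N\le E$ by \eqref{eq:phi}, and $P-N$ has rank at most $r$. Finally, $N$ is excessive because $V_t\Pi_{\mathcal M}V_t^*=\Pi_{V_t\mathcal M}\le\Pi_{\mathcal M}$.

Now let $N$ be an $r$-majorant. So is $N_\varepsilon=N+\varepsilon P$ for $\varepsilon>0$. By Douglas' factorization lemma \cite{Dou}, $\Phi=N_\varepsilon^{1/2}\Psi$ with $\Psi$ bounded and $\im\Psi\subset\overline{\im N_\varepsilon}$. Thus
\[
\|\Psi u\|=\sup\{|\ip{\Phi u}{x}|:\ip{N_\varepsilon x}{x}\le1\}.
\]
The set of admissible $x$ is invariant under $S(t)^*$, so $\|\Psi V_tu\|\le\|\Psi u\|$. The maps $\Psi u\mapsto\Psi V_tu$ therefore extend to a contractive $C_0$-semigroup on $\overline{\im\Psi}$. Let $T_2$ be its cogenerator and $T_1=I-2\int_0^\infty e^{-t}V_t\,dt$ that of $V_t$. Then $T_1$ is an isometry, $T_2$ is a contraction and $\Psi T_1=T_2\Psi$. Also, $T_1$ and $(V_t)_{t\ge0}$ have the same closed invariant subspaces \cite[Chapter III]{SNF}.

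If $\ip{Px}{x}\le\ip{N_\varepsilon x}{x}$, then $y=N_\varepsilon^{1/2}x$ satisfies $\|\Psi^*y\|\le\|y\|$. So $\Psi^*$ is contractive on a closed subspace of codimension at most $r$ in $\overline{\im N_\varepsilon}$, and it vanishes on $\ker N_\varepsilon$. Hence $s_{r+1}(\Psi)\le1$. Theorem \ref{thm:TV} gives a shift-invariant $\mathcal M_\varepsilon$ of codimension at most $r$ with $\|\Psi|_{\mathcal M_\varepsilon}\|^2\le1+\varepsilon$. For $Q_\varepsilon=I-\Pi_{\mathcal M_\varepsilon}$ this implies
\[
\Phi(I-Q_\varepsilon)\Phi^*\le(1+\varepsilon)N_\varepsilon .
\]

Along a sequence $\varepsilon\to0$, the $Q_\varepsilon$ converge in the weak operator topology to some $Q$ with $0\le Q\le I$. All minors of size $r+1$ vanish in the limit, so $\rank Q\le r$. A vector $u$ lies in $\mathcal M=\ker Q$ exactly when $\|Q_\varepsilon u\|\to0$. Since $\|Q_\varepsilon V_tu\|\le\|Q_\varepsilon u\|$, the space $\mathcal M$ is shift-invariant. From $\Pi_{\mathcal M}\le I-Q$ we get $\Phi\Pi_{\mathcal M}\Phi^*\le N$.

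The space $\mathcal F=\mathcal M^\perp$ has dimension at most $r$ and is invariant under the left shift. Write $V_t^*|_{\mathcal F}=e^{tA_r^*}$. Then $A_r$ is Hurwitz, because $V_t^*\to0$ strongly. Every $u\in\mathcal F$ lies in the domain of the generator of the left shift and is therefore continuous. Define $B_r^*u=u(0)$ and $\sigma_r=\Phi|_{\mathcal F}$. Then $B_r^*e^{tA_r^*}u=u(t)$, which says that $\Phi_r=\Pi_{\mathcal F}$. By \eqref{eq:phi}, $E=\Phi\Pi_{\mathcal M}\Phi^*$, and this lies below both $N$ and $P$. The last assertion follows from \eqref{eq:err}.
\end{proof}

Combining this with the majorant of the previous section gives our main result.

\begin{theorem}\label{thm:main}
Let $\Sigma$ be exponentially semistable with angle $\theta\in[0,\pi/2]$ and bounded $B$. Let $r\ge0$ and
\[
\kappa=\min\Big\{r+1,\ \frac{10^4}{\cos\theta}\Big\},
\]
with $\kappa=r+1$ when $\theta=\pi/2$. There is a reduced model of order $r$, with $(A_r,B_r,\sigma_r)$ independent of $C$, such that for all $1\le k\le\infty$
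\begin{equation}\label{eq:main}
\sum_{j=r+1}^{r+k}\lambda_j\ \le\ \sup_{C\in\mathcal O_k}\|\Sigma-\hat\Sigma\|_{\Htwo}^2\ \le\ \kappa\sum_{j=r+1}^{r+k}\lambda_j .
\end{equation}
The left inequality holds for every model of order $r$. Moreover, for every $\Theta$ of order $r$, commuting or not, and every $k$,
\begin{equation}\label{eq:main2}
\sup_{C\in\mathcal O_k}\|\Sigma-\hat\Sigma\|_{\Htwo}^2\le\kappa\sup_{C\in\mathcal O_k}\tr\big(C(I-\Theta)P(I-\Theta)^*C^*\big).
\end{equation}
In particular, for every bounded $C$,
\[
\|\Sigma-\hat\Sigma\|_{\Htwo}^2\le\kappa\,\|C\|^2\,\tr\big((I-\Theta)P(I-\Theta)^*\big).
\]
The model is exponentially semistable, and it is approximately controllable if $\Sigma$ is.
\end{theorem}

\begin{proof}
By \eqref{eq:err} and \eqref{eq:kf}, the supremum in \eqref{eq:main} equals $\kf E$. Since $\rank\sigma_r\Phi_r\le r$, \eqref{eq:phi} gives $s_j(E)\ge\lambda_{r+j}$ for every model. This is the left inequality.

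If $\kappa<r+1$, the right inequality follows from Theorems \ref{thm:maj} and \ref{thm:exact}. If $\kappa=r+1$, apply Theorem \ref{thm:exact} to $N=\lambda_{r+1}I$, which is an $r$-majorant because $S(t)$ is contractive. Then $s_j(E)\le\min\{\lambda_j,\lambda_{r+1}\}$, so
\[
\kf E\le r\lambda_{r+1}+\eta_k\le(r+1)\eta_k .
\]

Next, $(I-S_\infty)(I-\Theta)\Phi$ differs from $\Phi$ by an operator of rank at most $r$, and $\|I-S_\infty\|\le1$. Hence $s_j\big((I-\Theta)P(I-\Theta)^*\big)\ge\lambda_{r+j}$, and \eqref{eq:main2} follows from \eqref{eq:kf} and \eqref{eq:main}. The bound for general $C$ is the case $k=\infty$. The final statement is Proposition \ref{prop:pres}.
\end{proof}

For a self-adjoint generator and $C=I$, the optimal $\Htwo$-error of order $r$ thus lies between $(\sum_{j>r}\lambda_j)^{1/2}$ and $100$ times this number. The constant does not depend on the spectrum of $A$, on the input space or on $r$.

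\subsection{Sharpness of the Estimate}

The dependence on $r$ and $\theta$ cannot be improved beyond an absolute constant, even for one input and $C=I$.

\begin{theorem}\label{thm:sharp}
Let $r\ge1$, $\rho>0$ and $0<c<\sum_{j=0}^r\rho^{2j}$. There is a stable single-input system on $\mathbb C^{2r+1}$ with $C=I$ for which every reduced model of order $r$ satisfies
\[
\|\Sigma-\hat\Sigma\|_{\Htwo}^2>c\sum_{j>r}\lambda_j .
\]
If $\rho=\tan(\theta/2)$ with $0<\theta\le\pi/2$, the system has angle $\theta$.
\end{theorem}

\begin{proof}
Let $e_0,\dots,e_{2r}$ be the standard basis, with $e_j=0$ for $j<0$, and let $Re_j=e_{j-1}$. For small $\varepsilon>0$ put
\[
T=\rho R,\qquad b=e_{r-1}+\varepsilon e_{2r},\qquad A=(T-I)(T+I)^{-1},\qquad B=\sqrt2\,(I+T)^{-1}b .
\]
The only eigenvalue of $A$ is $-1$. For $x=(I+T)y$,
\[
-\ip{Ax}{x}=\|y\|^2-\|Ty\|^2-2i\operatorname{Im}\ip{Ty}{y}.
\]
The real part is at least $(1-\rho^2)\|y\|^2$ and the imaginary part has modulus at most $2\rho\|y\|^2$. This proves the claim about the angle.

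We have
\[
(sI-A)^{-1}B=\sum_{n\ge0}T^nb\;\frac{\sqrt2\,(1-s)^n}{(1+s)^{n+1}},
\]
and the scalar functions in this sum are the Laplace transforms of the orthonormal Laguerre functions. A reduced model has an expansion of the same kind, with coefficients $\sigma_rT_r^nb_r$, where $T_r=(I+A_r)(I-A_r)^{-1}$ and $b_r=\sqrt2(I-A_r)^{-1}B_r$. Write these coefficients as $\rho^ny_n$. By Parseval's identity and the Cayley--Hamilton theorem, there are scalars $a_j$ such that
\[
\|\Sigma-\hat\Sigma\|_{\Htwo}^2=\sum_{n\ge0}\rho^{2n}\|R^nb-y_n\|^2,\qquad y_{n+r}=\sum_{j=0}^{r-1}a_jy_{n+j}\quad(n\ge0).
\]
Implied constants below depend only on $r$ and $\rho$.

The Gramian is $P=\sum_n\rho^{2n}(R^nb)(R^nb)^*$. Let $Z$ be the span of $b,\dots,R^{r-1}b$. The vector $R^rb$ has norm $\varepsilon$. For $r<n\le2r$, the vector $R^nb=\varepsilon e_{2r-n}$ is at distance $\varepsilon^2$ from $\varepsilon R^{n-r-1}b\in Z$, and $R^nb=0$ for $n>2r$. Therefore
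\[
\sum_{j>r}\lambda_j\le\tr\big((I-\Pi_Z)P\big)\le\rho^{2r}\varepsilon^2+O(\varepsilon^4).
\]

We claim that every model of order $r$ has squared error at least $\varepsilon^2\rho^{2r}\sum_{n=0}^r\rho^{2n}-O(\varepsilon^3)$. We may assume that its squared error is at most the leading term. Then $y_n=e_{r-1-n}+O(\varepsilon)$ for $0\le n\le2r$. In particular, $y_0,\dots,y_{r-1}$ are nearly orthonormal and $y_r=O(\varepsilon)$, which forces $a_j=O(\varepsilon)$. For $0\le n\le r$ the recurrence now gives
\[
y_{n+r}=\sum_{j=0}^{r-1}a_je_{r-1-n-j}+O(\varepsilon^2),\qquad\text{so}\qquad\ip{y_{n+r}}{e_{r-n}}=O(\varepsilon^2).
\]
Since $R^{n+r}b=\varepsilon e_{r-n}$, we get $\|R^{n+r}b-y_{n+r}\|^2\ge\varepsilon^2-O(\varepsilon^3)$. Summing over $n$ proves the claim, and the theorem follows for small $\varepsilon$.
\end{proof}

The choice $\rho=1$ shows that $r+1$ is the best factor for $\theta=\pi/2$. For $\rho=\tan(\theta/2)<1$, put $d=1-\rho^2\le2\cos\theta$. Then
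\[
\sum_{j=0}^r\rho^{2j}\ge\frac{1-e^{-(r+1)d}}{d}\ge(1-e^{-1})\min\Big\{r+1,\frac1d\Big\}\ge\frac14\min\Big\{r+1,\frac1{\cos\theta}\Big\}.
\]
For $\theta=0$ or $r=0$, the left side of \eqref{eq:main} gives the lower bound $1$. So the best factor has order $\min\{r+1,1/\cos\theta\}$ for all $r$ and $\theta$. Letting $\rho\to\infty$ shows that no finite factor works for all stable systems, even when $r=1$.

One might hope to obtain Theorem \ref{thm:main} from the compressed generator $\varpi A\sigma$ mentioned in \cite{ZZ}, using the projection that minimizes the trace. This fails already in the self-adjoint case.

\begin{proposition}
For $r\ge1$ and $c<2r+1$ there is a stable system on $\mathbb C^{r+1}$, with $A=A^*$ and $C=I$, whose Galerkin projection onto the dominant $r$-dimensional eigenspace of $P$ has squared $\Htwo$-error greater than $c\,\lambda_{r+1}$.
\end{proposition}

\begin{proof}
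For $q>1$ let $\ell_i=q^{2i}$, $0\le i\le r$, and $\mu_j=q^{2j-1}$, $1\le j\le r$. Put $L=-A=\operatorname{diag}(\ell_i)$. By interlacing, $\prod_j(z-\mu_j)/\prod_i(z-\ell_i)$ has positive residues with sum one. It thus equals $\ip{(z-L)^{-1}v}{v}$ for a unit vector $v$. By Cramer's rule, the compression of $L$ to $v^\perp$ has eigenvalues $\mu_j$. Let $\sigma_r$ be the inclusion of $v^\perp$, and set $A_r=\sigma_r^*A\sigma_r$ and $B_r=\sigma_r^*B$.

First take $B=(2L)^{1/2}$. Both systems then have the identity as Gramian, and the squared error is
\[
2r+1-2\operatorname{Re}\tr(\sigma_r^*W),\qquad W=\int_0^\infty e^{tA}BB_r^*e^{tA_r}\,dt .
\]
In orthonormal eigenbases of $A$ and $A_r$ we have $|W_{ij}|\le2\sqrt{\ell_i\mu_j}/(\ell_i+\mu_j)\le2q^{-1/2}$. So the squared error exceeds $c$ for large $q$. Now let $P=I-\varepsilon vv^*$ and $B=(LP+PL)^{1/2}$, which is well defined for small $\varepsilon>0$. Then $P$ is the Gramian, $v^\perp$ is its dominant eigenspace and $\lambda_{r+1}=1-\varepsilon$. The result follows by continuity.
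\end{proof}

\subsection{Worked Example for the Heat Equation}

Let $A=d^2/dp^2$ on $L^2[0,1]$ with Neumann boundary conditions, $C=I$, and $Bu=bu$ with the heating profile $b(p)=p$. The kernel of $A$ consists of the constants, and $\theta=0$. For $j\ge1$, the squared coefficient of $b$ along $\sqrt2\cos(j\pi p)$ is $8/(j\pi)^4$ if $j$ is odd and zero otherwise. By \eqref{eq:ZZ}, the best truncation to the kernel and $r$ further modes has squared error
\[
\sum_{j\text{ odd},\ j>2r}\frac4{(j\pi)^6},
\]
which is of order $r^{-5}$.

Theorem \ref{thm:main} lets us use any subspace instead. The function $x(t)=(S(t)-S_\infty)b$ is holomorphic for $\operatorname{Re}t>0$, with $\|x(t)\|\le e^{-\pi^2\operatorname{Re}t}\|b\|$. By Cauchy's estimates, the first $n$ terms of its Taylor series at $3a/2$ approximate it on $[a,2a]$ within $\frac32\,3^{-n}\|b\|$. Cover $[2^{-n},2^n]$ by $2n$ such intervals, and let $\Theta$ be the orthogonal projection onto the span of the constants and all these Taylor coefficients. Then $\Theta$ has order $r=2n^2$, and for $n\ge1$
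\[
\tr\big((I-\Theta)P(I-\Theta)\big)=\int_0^\infty\|(I-\Theta)x(t)\|^2dt\le\big(2^{-n}+\tfrac94\,2^n9^{-n}+2^{-n}\big)\|b\|^2\le2^{-n}.
\]
Hence some semistable model of order $r$ has squared error at most $\min\{r+1,10^4\}\,2^{-\sqrt{r/2}}$. Root-exponential decay of Gramian eigenvalues is known \cite{GK}. What the theorem adds is that every estimate for a subspace, at any rate, carries over to a reduced system of the same order.

\subsection{A Computational Perspective}

For finite-dimensional systems the passage from a majorant to a model can be made explicit, by a calculation in the spirit of \cite{Glo}. Split off $\ker A$, so that $A$ is Hurwitz. Given an $r$-majorant $N$, add a small multiple of the solution of $AN_1+N_1A^*=-I$, so that $AN+NA^*<0$ and $\Delta=P-N$ is invertible. Then proceed as follows.
\begin{enumerate}
\item Form $A_1=A+BB^*\Delta^{-1}$.
\item Compute a basis $\sigma_r$ of its antistable invariant subspace, normalized by $\sigma_r^*\Delta^{-1}\sigma_r=I$.
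\item Define $A_r$ by $A_1\sigma_r=-\sigma_rA_r^*$, and set $B_r=\sigma_r^*\Delta^{-1}B$.
\end{enumerate}

To verify the procedure, note that $A_1\Delta+\Delta A_1^*=BB^*-(AN+NA^*)>0$. By the inertia theorem, the antistable subspace has dimension equal to the number of positive eigenvalues of $\Delta$, which is at most $r$. Multiply the identity by $\sigma_r^*\Delta^{-1}$ on the left and by its adjoint on the right. This shows that $\Delta^{-1}$ is positive definite on that subspace and, after normalization, that $A_r+A_r^*+B_rB_r^*\le0$. The reduced Gramian therefore satisfies $P_r\le I$. Also, $A\sigma_r+\sigma_rA_r^*+BB_r^*=0$ gives $\Phi\Phi_r^*=\sigma_r$. Since $\im\sigma_r$ is a maximal positive subspace for $\Delta^{-1}$, there is a basis $[\sigma_r,\sigma_-]$ in which this form is $\operatorname{diag}(I,-I)$. Thus $\Delta=\sigma_r\sigma_r^*-\sigma_-\sigma_-^*$, and
\[
E=P-2\sigma_r\sigma_r^*+\sigma_rP_r\sigma_r^*\le P-\sigma_r\sigma_r^*\le N .
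\]

If $A=A^*$ and $\lambda=\lambda_{r+1}>0$, a majorant is also available in closed form, by an argument familiar from \cite{CL}:
\[
N=\lambda^2\big((P+i\lambda)^{-1}+(P-i\lambda)^{-1}\big)=2\lambda^2P(\lambda^2+P^2)^{-1}.
\]
Indeed, $y=(P\pm i\lambda)^{-1}x$ satisfies $\operatorname{Re}\ip{Ay}{x}=\operatorname{Re}\ip{Ay}{Py}\le0$. So $AN+NA\le0$, and $N\ge P$ on $\{P\le\lambda\}$. If $\lambda_{j+1}\le q\lambda_j$ for all $j$ and some $q<1$, then $\tr N\le\frac{1+3q}{1-q}\lambda_{r+1}$. Under rapid decay the loss is thus much smaller than the general constant suggests.

\section{Discussion and Conclusion}

For dissipative exponentially semistable systems, the trace formula of \cite{ZZ} continues to describe the attainable error when commutativity is dropped, both for the full state and in the worst case over outputs of any given dimension. The price is a factor of order $\min\{r+1,1/\cos\theta\}$, and it cannot be avoided. No states are added, and semistability and approximate controllability are retained. For an individual output operator, or in the absence of dissipativity, no such comparison holds in general, and Theorem \ref{thm:exact} takes its place.

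The constant $10^4$ has not been optimized, and it improves on $r+1$ only at large orders. Its role is to show that the loss stays bounded. The best constant for self-adjoint generators remains open, as does the case of analytic semigroups that are not contractive in any equivalent Hilbert norm. Finally, our models need not be projections of $\Sigma$, and in infinite dimensions we have proved only their existence. A numerical method that reaches the same guarantee from low-rank Gramian factors would be of practical interest.

\begin{thebibliography}{99}

\bibitem{ZZ} I.~Ziemann and Y.~Zhou, ``Model reduction of semistable distributed parameter systems,'' arXiv:1903.09188, 2019.

\bibitem{CKS} X.~Cheng, Y.~Kawano, and J.~M.~A. Scherpen, ``Reduction of second-order network systems with structure preservation,'' \emph{IEEE Trans. Automat. Control}, vol.~62, pp.~5026--5038, 2017.

\bibitem{CS} X.~Cheng and J.~M.~A. Scherpen, ``Gramian-based model reduction of directed networks,'' arXiv:1901.01285, 2019.

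\bibitem{RP} M.~Redmann and I.~Pontes Duff, ``Full state approximation by Galerkin projection reduced order models for stochastic and bilinear systems,'' arXiv:2102.07534, 2021.

\bibitem{WP} T.~Wolf and H.~K.~F. Panzer, ``The ADI iteration for Lyapunov equations implicitly performs $H_2$ pseudo-optimal model order reduction,'' arXiv:1309.3985, 2013.

\bibitem{Gri} K.~M. Grigoriadis, ``$L_2$ and $L_2$--$L_\infty$ model reduction via linear matrix inequalities,'' \emph{Internat. J. Control}, vol.~68, pp.~485--498, 1997.

\bibitem{GO} C.~Guiver and M.~R. Opmeer, ``Model reduction by balanced truncation for systems with nuclear Hankel operators,'' \emph{SIAM J. Control Optim.}, vol.~52, pp.~1366--1401, 2014.

\bibitem{TBG} C.~Tilki, T.~Breiten, and S.~Gugercin, ``From interpolation to $\mathcal H_2$ optimality: Model reduction for infinite-dimensional linear control systems,'' arXiv:2604.12862, 2026.

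\bibitem{TV} S.~Treil and A.~Volberg, ``A fixed point approach to Nehari's problem and its applications,'' in \emph{Toeplitz Operators and Related Topics}, Oper. Theory Adv. Appl., vol.~71. Birkh\"auser, 1994, pp.~165--186.

\bibitem{AAK} V.~M. Adamjan, D.~Z. Arov, and M.~G. Krein, ``Analytic properties of Schmidt pairs for a Hankel operator and the generalized Schur--Takagi problem,'' \emph{Math. USSR-Sb.}, vol.~15, pp.~31--73, 1971.

\bibitem{Gle} L.~Glebsky, ``Almost commuting matrices with respect to normalized Hilbert--Schmidt norm,'' arXiv:1002.3082, 2010.

\bibitem{FK} N.~Filonov and I.~Kachkovskiy, ``A Hilbert--Schmidt analog of Huaxin Lin's theorem,'' arXiv:1008.4002, 2010.

\bibitem{Kato} T.~Kato, ``Fractional powers of dissipative operators, II,'' \emph{J. Math. Soc. Japan}, vol.~14, pp.~242--248, 1962.

\bibitem{Haase} M.~Haase, \emph{The Functional Calculus for Sectorial Operators}. Birkh\"auser, 2006.

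\bibitem{BR} O.~Bratteli and D.~W. Robinson, \emph{Operator Algebras and Quantum Statistical Mechanics 1}, 2nd ed. Springer, 1987.

\bibitem{Dou} R.~G. Douglas, ``On majorization, factorization, and range inclusion of operators on Hilbert space,'' \emph{Proc. Amer. Math. Soc.}, vol.~17, pp.~413--415, 1966.

\bibitem{SNF} B.~Sz.-Nagy and C.~Foias, \emph{Harmonic Analysis of Operators on Hilbert Space}. North-Holland, 1970.

\bibitem{GK} L.~Grubi\v{s}i\'c and D.~Kressner, ``On the eigenvalue decay of solutions to operator Lyapunov equations,'' \emph{Systems Control Lett.}, vol.~73, pp.~42--47, 2014.

\bibitem{Glo} K.~Glover, ``All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds,'' \emph{Internat. J. Control}, vol.~39, pp.~1115--1193, 1984.

\bibitem{CL} N.~Cohen and I.~Lewkowicz, ``Convex invertible cones and the Lyapunov equation,'' \emph{Linear Algebra Appl.}, vol.~250, pp.~105--131, 1997.

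\end{thebibliography}

\end{document}
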